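# Combining design and analysis of experiments in networks: When stricter exposure conditions reduce bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias from interference is commonly addressed in two ways at once. The design assigns treatment by cluster, and the analysis keeps only vertices with enough neighbors in their own condition. Under independent assignment and monotone responses, raising this threshold never increases bias. Under graph cluster randomization it can. We determine how much clustering is compatible with the guarantee. In *design*, we show that a cluster design keeps it exactly when the number treated in each cluster has log-concave upper and lower tails, and we find the most strongly correlated such design for every cluster size and treatment probability. With half of the vertices treated, the correlation within large groups cannot exceed $2(1/\ln 2-1)^2\approx0.392$. Asymptotically, this limit applies to every design whose variance vanishes uniformly in the absence of interference. In *analysis*, we show that multiplying each cluster's count of mismatched neighbors by an independent uniform variable restores the guarantee for every cluster design. Both results rest on a version of Efron's monotonicity theorem that requires only log-concave tails.

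## 1. Introduction

An experiment in a network is often meant to inform a choice between treating everyone and treating no one. If $y_i(z)$ is the expected outcome of vertex $i$ under the assignment vector $z$, the quantity of interest is the average treatment effect (ATE)

$$\tau=\frac1N\sum_i\big(y_i(\mathbf 1)-y_i(\mathbf 0)\big).$$

Neither assignment is observed. When peer effects carry the treatment through the whole graph, the usual estimators of $\tau$ are biased.

Eckles, Karrer and Ugander (2014), hereafter EKU, prove one guarantee for each of two remedies. Graph cluster randomization reduces bias in monotone linear models. Requiring more of a vertex's neighbors to share its assignment reduces bias for all monotone responses, provided that assignment is independent. They also give a counterexample showing that the second guarantee can fail when the remedies are combined.

The failure can be severe. Suppose a vertex has nine neighbors outside its own cluster: two in each of four clusters, and one in a fifth. Each cluster is treated with probability $1/2$, and the outcome is 1 exactly when the lone neighbor is treated. Requiring seven treated neighbors gives a mean outcome of $5/6$, close to the value 1 under global treatment. Requiring eight gives $1/2$, which is no better than ignoring the network.

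The guarantee thus holds with no clustering and fails with full clustering. Many designs lie in between, including EKU's hole punching and two-stage saturation designs. We ask: *how correlated can assignments be before a stricter exposure condition may increase bias?*

Section 2 sets up the model and answers this question, Section 3 gives exact calculations for a small neighborhood, and the longer proofs are in the Appendix.

We find that the answer depends on both tails of the number treated in a cluster (Theorem 2.2). Hole punching fails in large clusters, as does any design with finitely many distinct saturation levels other than independent assignment. Some continuous saturation laws succeed, and the best of them has within-cluster correlation about $0.392$ (Theorem 2.4). Giving up fixed clusters does not improve on this (Theorem 2.5). An experimenter who wants stronger clustering must therefore change the exposure condition, and a simple change suffices (Theorem 2.7).

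### 1.1 Related work

Graph cluster randomization and fractional neighborhood exposure are due to Ugander et al. (2013), and weighting by exposure probabilities to Aronow and Samii (2017). Later work randomizes the clustering (Ugander and Yin, 2023), optimizes it (Viviano et al., 2023), or optimizes saturation levels (Cai, Pouget-Abadie and Airoldi, 2022). Thiyageswaran, McCormick and Brennan (2024) choose the threshold from the data. They note that Lepski's method needs bias and variance to be monotone in the threshold, and that this may fail in networks.

Two results are closest to ours. EKU recover their guarantee under graph cluster randomization by counting matching clusters, so that a cluster with one neighbor counts as much as a cluster with fifty. Leung (2026) uses Efron's theorem to order count exposures under conditionally independent assignment, and gives counterexamples for dependent assignment and for weighted counts. Neither determines which dependent designs are admissible.

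Efron (1965) proved that independent variables with log-concave densities are stochastically increasing in their sum. The theorem has several extensions (Shanthikumar, 1987; Saumard and Wellner, 2017), and Broman et al. (2011) treat Bernoulli variables given that their sum is at least a threshold. We know of no version that assumes only log-concave tails. Our proof of such a version adapts the induction of Feder and Mihail (1992) for balanced matroids. Distributions with two log-concave tails were studied by Dümbgen, Kolesnyk and Wilke (2017) for a different purpose.

## 2. Model of experiments in networks

Throughout, "increasing" and "decreasing" are meant weakly, and vectors are ordered coordinatewise.

### 2.1 Design: Treatment assignment

A design is a distribution for $Z\in\{0,1\}^V$, where $|V|=N$, under which every vertex has treatment probability in $(0,1)$. For $K\subseteq V$, write $T_K=\sum_{j\in K}Z_j$.

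A *cluster design* partitions $V$ into clusters and satisfies two conditions.

- **(D1)** Different clusters are assigned independently.
- **(D2)** In a cluster $C$ of size $n$, $\Pr(Z_C=z)=\pi(\sum_j z_j)$ for some $\pi=\pi_C$ with $\pi(k)^2\le\pi(k-1)\pi(k+1)$ for $0<k<n$.

Condition (D2) makes assignments within a cluster exchangeable and positively dependent. It implies that either $\pi$ is everywhere positive or the whole cluster always shares one assignment. In either case $Z=\mathbf 0$ and $Z=\mathbf 1$ have positive probability.

The main examples are *saturation designs* (cf. Hudgens and Halloran, 2008). Each cluster draws $\theta\in[0,1]$ independently from a fixed law and treats its vertices independently with probability $\theta$. Then $\pi(k)=\mathrm E[\theta^k(1-\theta)^{n-k}]$, and (D2) follows from the Cauchy–Schwarz inequality. Independent assignment has constant $\theta$, graph cluster randomization has $\theta\in\{0,1\}$, and hole punching has $\theta\in\{1-\eta,\eta\}$.

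### 2.2 Outcome generation

Outcomes are $Y_i=f_i(Z,U)$, with $U$ independent of $Z$, and $y_i(z)=\mathrm E f_i(z,U)$. We assume only that each $y_i$ is increasing. It may depend on every coordinate of $z$, as in EKU's dynamic models with nonnegative direct and peer effects. Decreasing responses are covered by a change of sign.

### 2.3 Analysis and estimation

For each vertex $i$, choose a set $J_i\subseteq V\setminus\{i\}$, typically its neighbors, and a threshold $l_i$. The exposure condition for arm $w\in\{0,1\}$ is

$$\mathcal E_i(w)=\big\{Z_i=w,\ \#\{j\in J_i:Z_j=w\}\ge l_i\big\}.$$

The Horvitz–Thompson estimator for these conditions has expectation

$$\tau_{\mathcal E}=\frac1N\sum_i\big(\mathrm E[Y_i\mid\mathcal E_i(1)]-\mathrm E[Y_i\mid\mathcal E_i(0)]\big).$$

Its bias is a sum of nonnegative contributions:

$$\tau-\tau_{\mathcal E}=\frac1N\sum_i\big(b_i(1)+b_i(0)\big),\tag{1}$$

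where $b_i(1)=y_i(\mathbf 1)-\mathrm E[Y_i\mid\mathcal E_i(1)]$ and $b_i(0)=\mathrm E[Y_i\mid\mathcal E_i(0)]-y_i(\mathbf 0)$. Taking every $l_i=0$ gives the difference-in-means estimand $\tau_{\mathrm{ITR}}$.

We call a design *threshold monotone* if, for every $i$, $J_i$ and increasing $y_i$, both $b_i(1)$ and $b_i(0)$ are decreasing in $l_i$. Only thresholds at which the condition has positive probability are compared.

For a cluster design, this says exactly that EKU's Theorem 2.2 holds with that design in place of independent assignment: raising thresholds never increases $|\tau-\tau_{\mathcal E}|$. One direction follows from (1). For the other, set all other responses to zero and replace $y_i$ by $z_i(y_i(z)-y_i(\mathbf 0))$. This isolates $b_i(1)$, and the control arm is symmetric.

### 2.4 Conditioning on a threshold

For an integer-valued $X$, write $p(l)=\Pr(X=l)$, $G(l)=\Pr(X\ge l)$ and $h(l)=p(l)/G(l)$. We say that $X$ has *increasing failure rate* (IFR) if

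$$G(l-1)G(l+1)\le G(l)^2\quad\text{for all integers }l.$$

Equivalently, $h$ is increasing where $G>0$. The support of such a variable is an interval of integers. A variable is IFR *on the reals* if $x\mapsto\Pr(X\ge x)$ is log-concave on $\mathbb R$. In either setting, $X$ is *bi-log-concave* if $X$ and $-X$ are both IFR. We use the integer definitions for counts and the real ones for saturations.

**Theorem 2.1.** *Let $X_1,\dots,X_d$ be independent, and either all IFR on the integers or all IFR on the reals. Let $S=\sum_jX_j$. For every bounded, measurable, increasing $\phi$, the function*

$$l\mapsto\mathrm E[\phi(X_1,\dots,X_d)\mid S\ge l]$$

*is increasing on $\{l:\Pr(S\ge l)>0\}$.*

*Proof.* See Appendix A.1. ∎

The hypothesis cannot be weakened on the integers. If $W\sim\mathrm{Bernoulli}(q)$ is independent of $X$, then

$$\frac{\Pr(W=1\mid X+W\ge l)}{\Pr(W=0\mid X+W\ge l)}=\frac q{1-q}\,\frac{G(l-1)}{G(l)}.\tag{2}$$

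If $G(l-1)G(l+1)>G(l)^2$, these odds fall strictly when $l$ is raised by one.

Given $X+W=l$, the odds are instead proportional to $p(l-1)/p(l)$, which need not increase for an IFR variable. So Theorem 2.1 cannot be obtained by ordering the individual levels of the sum and averaging. The difference matters here, because the optimal designs below have log-*convex* probabilities.

### 2.5 Designs that preserve bias reduction through analysis

**Theorem 2.2.** *A cluster design is threshold monotone if $T_C$ is bi-log-concave for every cluster $C$. When there are at least three clusters, this condition is also necessary.*

*Proof.* The conditions are symmetric in the two arms, so consider $w=1$.

For sufficiency, condition on $Z_i=1$ and delete $i$ from its cluster. By Lemma A.2(c), the clusters are still independent, satisfy (D2), and have IFR totals. By Lemma A.2(b), the counts $X_C=T_{J_i\cap C}$ are IFR. By Lemma A.2(a) and independence across clusters,

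$$\phi(x)=\mathrm E[y_i(Z)\mid Z_i=1,\ X_C=x_C\text{ for all }C]$$

is increasing in $x$. This accounts for the vertices outside $J_i$ as well as those inside it. Theorem 2.1 now shows that $b_i(1)$ is decreasing in $l_i$.

For necessity, suppose $T_C$ is not IFR. Choose vertices $i$ and $a$ from two distinct clusters other than $C$. Take $J_i=C\cup\{a\}$ and $y_i(z)=z_a$. By (2), $b_i(1)$ strictly increases at some threshold. ∎

**Corollary 2.3.** *A saturation design is threshold monotone for every $N$ and every clustering if and only if $\theta$ is bi-log-concave.*

*Proof.* See Appendix A.2. ∎

Any $\theta$ with a log-concave density qualifies. For example, a uniform $\theta$ gives within-cluster correlation $1/3$. On the other hand, a nonconstant bi-log-concave variable has no atoms (Dümbgen et al., 2017, Theorem 1). Hole punching with any $\eta\ne1/2$ therefore fails once clusters are large enough. With three or more clusters, graph cluster randomization fails as soon as one cluster has two vertices.

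### 2.6 Limits to bias reduction through design

Suppose every vertex is treated with probability $q$. Write $\rho_{ij}=\operatorname{Corr}(Z_i,Z_j)$, and let $\bar\rho(K)$ be the average of $\rho_{ij}$ over distinct $i,j\in K$. If $|K|=n$, then

$$\operatorname{Var}T_K=nq(1-q)\big(1+(n-1)\bar\rho(K)\big).\tag{3}$$

Maximizing correlation therefore means maximizing the variance of a bi-log-concave count. The maximizer is made of two geometric pieces.

**Theorem 2.4.** *Let $n\ge2$ and $0<q<1$. There are $r,s\in(0,1)$ and $m\in\{1,\dots,n\}$ such that*

$$\Pr(T^*\ge l)=r^l\quad(0\le l\le m),\qquad\Pr(T^*<l)=s^{\,n+1-l}\quad(m\le l\le n+1)\tag{4}$$

*defines a bi-log-concave variable on $\{0,\dots,n\}$ with mean $nq$ and the following properties.*

1. *Treating a uniformly random subset of size $T^*$ satisfies (D2). Doing so independently in clusters of size $n$ is thus a threshold monotone design.*
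2. *$\mathrm E\psi(T)\le\mathrm E\psi(T^*)$ for every convex $\psi$ and every bi-log-concave $T$ on $\{0,\dots,n\}$ with mean $nq$.*

*Let $\rho_n(q)$ be the correlation that (3) assigns to $T^*$. Then*

$$\rho_2(\tfrac12)=5-2\sqrt5\approx0.528,\qquad\lim_{n\to\infty}\rho_n(\tfrac12)=2\Big(\frac1{\ln2}-1\Big)^2\approx0.392.$$

*The limit is attained at every cluster size by the threshold monotone saturation design with density $(\ln4)\,4^{-\min(x,1-x)}$ on $[0,1]$.*

*Proof.* See Appendix A.3. ∎

The limit is approached quickly. For $n=3,5,9$, the values of $\rho_n(1/2)$ are $0.448$, $0.426$ and $0.411$.

One might hope to do better with random clusterings, or with designs that have no clusters at all. Some restriction is needed, since assigning the whole network by one coin flip is threshold monotone and has correlation 1. We use the largest eigenvalue $\Lambda$ of $\operatorname{Cov}(Z)$, as in Efron's (1971) analysis of accidental bias.

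Suppose there is no interference and $Y_j=v_jZ_j$. The largest variance of the Horvitz–Thompson estimator over $\sum_jv_j^2\le N$ is then $\Lambda/(Nq^2)$. So $\Lambda=o(N)$ is needed for the variance to vanish uniformly even in this simplest case. It holds whenever clusters of size $o(N)$, fixed or random, are assigned independently.

**Theorem 2.5.** *Fix $n\ge2$ and $0<q<1$. Consider any sequence of threshold monotone designs with $N\to\infty$, treatment probability $q$ at every vertex, and $\Lambda=o(N)$. Then*

$$\limsup_{N\to\infty}\ \max_{|K|=n}\bar\rho(K)\le\rho_n(q).$$

*The design of Theorem 2.4 attains this bound.*

*Proof.* For any event $\Gamma$, let $c_j=\operatorname{Cov}(Z_j,1_\Gamma)$. Then $\|c\|^2=\operatorname{Cov}(c\cdot Z,1_\Gamma)\le\sqrt\Lambda\,\|c\|/2$, so

$$\sum_j\operatorname{Cov}(Z_j,1_\Gamma)^2\le\Lambda/4.\tag{5}$$

For each $N$, let $K$ be a maximizing set. Pass to a subsequence along which the limit superior is attained and $T_K$ converges in distribution to some $T$.

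Sum (5) over the $n+1$ events $\{T_K=k\}$. Since $\Lambda=o(N)$, we can choose $i\notin K$ whose covariances with all these events tend to zero. Next sum (5) over the $2(n+1)$ events $\{T_K=k,Z_i=w\}$, and choose $a\notin K\cup\{i\}$ in the same way. Then $(T_K,Z_i,Z_a)$ converges in distribution to a triple of independent variables, of which the last two are Bernoulli$(q)$.

Take $J_i=K\cup\{a\}$ and $y_i(z)=z_a$. If $T$ were not IFR, (2) would give a strict increase in $b_i(1)$ between two thresholds in the limit. Both conditioning events have positive limiting probability, so the increase would also occur for large $N$. This contradicts threshold monotonicity. The control arm shows in the same way that $-T$ is IFR. As $T$ has mean $nq$, Theorem 2.4 and (3) give the bound.

The design of Theorem 2.4 has $\Lambda\le n/4$ and $\bar\rho(C)=\rho_n(q)$ on each cluster. ∎

This limits what design can achieve in the linear model for which EKU prove their design guarantee.

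**Corollary 2.6.** *In the setting of Theorem 2.5 with $q=1/2$, let $y_i(z)=\alpha_i+\sum_jB_{ij}z_j$ with $B_{ij}\ge0$, not all off-diagonal entries zero. Compared with independent assignment, the design removes at most a fraction $5-2\sqrt5+o(1)$ of the bias of $\tau_{\mathrm{ITR}}$. If $V$ is partitioned into groups of size $n$, and the off-diagonal $B_{ij}$ are constant within each group and zero between groups, it removes at most $\rho_n(1/2)+o(1)$.*

*Proof.* Since $\mathrm E[Z_j\mid Z_i=1]-\mathrm E[Z_j\mid Z_i=0]=\rho_{ij}$,

$$\tau-\tau_{\mathrm{ITR}}=\frac1N\sum_{i\ne j}B_{ij}(1-\rho_{ij}).$$

The fraction removed is thus the $B$-weighted average of the $\rho_{ij}$. Apply Theorem 2.5 to pairs or to groups. ∎

In the grouped case, graph cluster randomization removes all of the bias. For large groups, a design that keeps the guarantee for analysis must leave about 61% of it.

### 2.7 Bias reduction through analysis for every cluster design

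We now keep the design and change the exposure condition. Fix $i$ and an arm $w$, and let $M_C$ be the number of $j\in J_i\cap C$ with $Z_j\ne w$. The usual condition is $\sum_CM_C\le t$, with tolerance $t=|J_i|-l_i$. Given weights $c_C>0$, define the *jittered* condition

$$\tilde{\mathcal E}_i(w)=\Big\{Z_i=w,\ \sum_Cc_C\,\xi_C\,M_C\le t\Big\},\qquad t\ge0.\tag{6}$$

The $\xi_C$ are uniform on $[0,2]$, and independent of each other and of the experiment.

With $c_C=1$, the jittered count has conditional mean $\sum_CM_C$, so each cluster counts in proportion to its mismatched neighbors. The choice $t=0$ gives full neighborhood exposure, and large $t$ gives $\tau_{\mathrm{ITR}}$.

**Theorem 2.7.** *Under every cluster design and for all increasing responses, the contributions $b_i(w)$ computed from (6) are increasing in $t$. Lowering the tolerances therefore never increases the absolute bias.*

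*Proof.* Take $w=1$ and condition on $Z_i=1$. The variables $D_C=c_C\xi_CM_C$ are independent. For $x\ge0$,

$$\Pr(D_C\le x)=\Pr(M_C=0)+\sum_{k\ge1}\Pr(M_C=k)\min\Big(\frac x{2c_Ck},1\Big).$$

This function is concave on $[0,\infty)$ and zero on $(-\infty,0)$, hence log-concave on $\mathbb R$. So $-D_C$ is IFR on the reals, whatever the law of $M_C$.

Given $D_C=0$, we have $M_C=0$. Given $D_C=x>0$, the law of $M_C$ is proportional to

$$k^{-1}\Pr(M_C=k)\,1\{2c_Ck\ge x\},\qquad k\ge1.$$

This is a fixed law truncated from below at a level that rises with $x$. Thus $M_C$ is stochastically increasing in $D_C$.

Given $M_C$, the vector $Z_C$ is independent of $D_C$. By Lemma A.2(a) and (c), it is stochastically decreasing in $M_C$. Hence the conditional mean of $y_i(Z)$ given all the $D_C$ is an increasing function of $(-D_C)_C$. Apply Theorem 2.1 to these variables with threshold $-t$. ∎

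The $D_C$ have atoms at zero, so Efron's original theorem does not apply to them. Under graph cluster randomization or independent assignment, the weights $c_C$ allow Theorem 2.7 to cover any weighted count of neighbors.

The jitter need not make the reported estimate random. Put $\omega_i(w)=\Pr(\tilde{\mathcal E}_i(w)\mid Z)$. Then

$$\hat\tau=\frac1N\sum_iY_i\Big(\frac{\omega_i(1)}{\mathrm E\,\omega_i(1)}-\frac{\omega_i(0)}{\mathrm E\,\omega_i(0)}\Big)$$

is a function of the observed data and is unbiased for $\tau_{\tilde{\mathcal E}}$.

The uniform multiplier is also the least variable one that always works.

**Proposition 2.8.** *Let $\xi>0$ have a density and mean one. Suppose Theorem 2.7 holds with independent copies of $\xi$ as multipliers and $c_C=1$, under graph cluster randomization with every clustering and every $q$. Then $\mathrm E\psi(\xi)\ge\frac12\int_0^2\psi(x)\,dx$ for every convex $\psi$. In particular, $\operatorname{Var}\xi\ge1/3$.*

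*Proof.* See Appendix A.4. ∎

## 3. Exact calculations

Consider a vertex with five neighbors outside its own cluster. Four of them form two clusters of size two, and the fifth, $a$, is a cluster by itself. Let $q=1/2$ and $y_i(z)=z_a$.

If $F$ is the distribution function of the number of untreated vertices in the two pairs, the usual condition gives

$$b_i(1)=\frac{F(t-1)}{F(t-1)+F(t)}.$$

For the jittered condition, $F$ is the distribution function of the pairs' jittered count, and $F(t-1)$ is replaced by $\frac12\int_{t-2}^tF$.

**Table 1.** The contribution $b_i(1)$ as the tolerance is lowered. Bold entries are increases.

| Design and analysis | $t=5$ | $4$ | $3$ | $2$ | $1$ | $0$ |
|---|---|---|---|---|---|---|
| Independent assignment | .500 | .484 | .423 | .313 | .167 | 0 |
| Graph cluster randomization | .500 | .429 | **.500** | .250 | **.500** | 0 |
| Hole punching, $\eta=0.95$ | .500 | .443 | **.471** | .291 | **.413** | 0 |
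| Design of Theorem 2.4 | .500 | .461 | .441 | .326 | .309 | 0 |
| Graph cluster randomization, jittered | .476 | .444 | .434 | .420 | .292 | 0 |

Under graph cluster randomization the bias oscillates, returning to its unadjusted value at every odd tolerance. Hole punching damps the oscillation without removing it. The last two rows remove it, one through design and one through analysis. The table also shows that a monotone sequence need not be lower at every fixed tolerance.

## 4. Discussion

Clustered assignment and neighborhood thresholds both aim to bring a vertex closer to global treatment or control, but their guarantees conflict beyond a definite point. An experimenter who counts neighbors in the usual way can keep the guarantee for analysis with a bi-log-concave design, at a correlation of at most about $0.39$ in large clusters. An experimenter who wants full graph cluster randomization can keep it by jittering the count.

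Like EKU's theorem, threshold monotonicity asks for a guarantee over all sets $J_i$ and all monotone responses. A design that lacks it may still behave well for a particular graph and outcome. The configuration used in the necessity proof is nonetheless an ordinary one: a vertex with several neighbors in an adjacent cluster and one long-range tie.

Our results concern bias, and stricter conditions also discard observations. The monotone ordering supplies the bias condition required by Lepski-type rules for choosing a threshold. We have not analyzed the mean squared error of such rules, or the cost of jittering in variance.

## References

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11.

Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.* 34.

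Broman, E., van de Brug, T., Kager, W. and Meester, R. (2011). Stochastic domination and weak convergence of conditioned Bernoulli random vectors. arXiv:1109.5845.

Cai, C., Pouget-Abadie, J. and Airoldi, E. M. (2022). Optimizing randomized and deterministic saturation designs under interference. arXiv:2203.09682.

Dümbgen, L., Kolesnyk, P. and Wilke, R. A. (2017). Bi-log-concave distribution functions. *J. Statist. Plann. Inference* 184.

Eckles, D., Karrer, B. and Ugander, J. (2014). Design and analysis of experiments in networks: Reducing bias from interference. arXiv:1404.7530. Published in *J. Causal Inference* 5 (2017).

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Feder, T. and Mihail, M. (1992). Balanced matroids. *Proc. STOC.*

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

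Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *J. Amer. Statist. Assoc.* 103.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13.

Leung, M. P. (2026). Identifying treatment and spillover effects using exposure contrasts. arXiv:2403.08183.

Saumard, A. and Wellner, J. A. (2017). Efron's monotonicity property for measures on $\mathbb R^2$. arXiv:1707.04472.

Shanthikumar, J. G. (1987). On stochastic comparison of random vectors. *J. Appl. Probab.* 24.

Thiyageswaran, V., McCormick, T. and Brennan, J. (2024). Data-adaptive exposure thresholds for the Horvitz–Thompson estimator of the average treatment effect in experiments with network interference. arXiv:2405.15887.

Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: Network exposure to multiple universes. *Proc. KDD.*

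Ugander, J. and Yin, H. (2023). Randomized graph cluster randomization. *J. Causal Inference* 11.

Viviano, D., Lei, L., Imbens, G., Karrer, B., Schrijvers, O. and Shi, L. (2023). Causal clustering: Design of cluster experiments under network interference. arXiv:2310.14983.

## Appendix A

### A.1 Conditioning on a threshold

We need two closure properties. The second is classical (Barlow, Marshall and Proschan, 1963), and we include the integer argument for completeness.

**Lemma A.1.** *Let $X$ and $X'$ be independent and IFR on the integers.*

*(a) Conditioning $X$ on $\{X\ge x\}$ or on $\{X<x\}$ preserves IFR.*

*(b) If both variables are bounded, then $X+X'$ is IFR.*

*Proof.* (a) The first conditioning sets the failure rate to zero below $x$ and leaves it unchanged elsewhere. The second replaces it by $h(l)/(1-G(x)/G(l))$ wherever $G(l)>G(x)$. Both functions are increasing.

(b) For $x\le y$, put $\Delta(x,y)=p(x)G(y)-p(x-1)G(y+1)$. This is nonnegative. The claim is clear if $G(y+1)=0$, and otherwise follows from $h(x)\ge h(x-1)$ and $G(x)G(y)\ge G(x-1)G(y+1)$.

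Let primes refer to $X'$, and let $H(l)=\sum_uG(l-u)p'(u)$ be the survival function of the sum. The Binet–Cauchy identity gives

$$H(l)^2-H(l-1)H(l+1)=\sum_{u<v}\begin{vmatrix}G(l-u)&G(l-v)\\G(l+1-u)&G(l+1-v)\end{vmatrix}\begin{vmatrix}p'(u)&p'(v)\\p'(u-1)&p'(v-1)\end{vmatrix}.$$

The first determinant equals $\sum_{k=u}^{v-1}\Delta(l-k,l-u)$. The second, summed over $v>k$, equals $\Delta'(u,k)$. The right side is therefore $\sum_{u\le k}\Delta(l-k,l-u)\Delta'(u,k)\ge0$. ∎

*Proof of Theorem 2.1.* First suppose the $X_j$ are bounded and integer-valued. The function $\phi$ need only be defined and increasing on the product of their supports. Let $A=\{S=l\}$ and $A^+=\{S\ge l\}$. Since $\mathrm E[\phi\mid A^+]$ is a weighted average of $\mathrm E[\phi\mid A]$ and $\mathrm E[\phi\mid S\ge l+1]$, it suffices to show that

$$\mathrm E[\phi\mid A]\le\mathrm E[\phi\mid A^+]\quad\text{whenever }\Pr(A)>0.\tag{7}$$

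We prove (7) by induction on the sum of the sizes of the supports.

*Step 1: one coordinate.* For every event $\Gamma=\{X_j\ge x\}$,

$$\Pr(\Gamma\mid A)\le\Pr(\Gamma\mid A^+).\tag{8}$$

Indeed, $R=S-X_j$ is IFR by Lemma A.1(b). The likelihood ratio of the law of $X_j$ given $A$ to its law given $A^+$ is proportional to $h_R(l-x)$. This is decreasing in $x$, which gives (8).

*Step 2: a single configuration.* Suppose only one configuration of positive probability has sum $l$. The supports are intervals, so any configuration with a larger sum can be lowered one unit at a time, within the supports, until its sum is $l$. Every configuration in $A^+$ therefore dominates the one in $A$, and (7) holds. This includes the base of the induction.

*Step 3: splitting.* Otherwise, consider the events $\{X_j\ge x\}$, where $x$ ranges over the support of $X_j$ above its minimum. Their indicators sum to $S$ minus a constant, which is constant on $A$. Their covariances with $\phi$ given $A$ therefore sum to zero.

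Events of conditional probability 0 or 1 contribute nothing to this sum, and at least one event is not of that kind. So some such $\Gamma$ has $0<\Pr(\Gamma\mid A)<1$ and nonnegative covariance with $\phi$. That is,

$$u:=\mathrm E[\phi\mid A,\Gamma]\ \ge\ v:=\mathrm E[\phi\mid A,\Gamma^c].$$

Conditioning on $\Gamma$ or on $\Gamma^c$ preserves independence, preserves IFR by Lemma A.1(a), and shrinks one support. By induction, $\mathrm E[\phi\mid A^+,\Gamma]\ge u$ and $\mathrm E[\phi\mid A^+,\Gamma^c]\ge v$. Using (8),

$$\mathrm E[\phi\mid A^+]\ge v+(u-v)\Pr(\Gamma\mid A^+)\ge v+(u-v)\Pr(\Gamma\mid A)=\mathrm E[\phi\mid A].$$

This proves (7).

*Step 4: limits.* For unbounded integer variables, condition each on $[-k,k]$ using Lemma A.1(a), and let $k\to\infty$.

For real variables, let $X_j^{(k)}=\lfloor kX_j\rfloor+1$. This is IFR on the integers, because $\Pr(X_j^{(k)}\ge l)=\Pr(X_j\ge(l-1)/k)$. By independence, $\mathrm E[\phi(X)\mid X^{(k)}=x]$ is increasing in $x$. The integer case shows that

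$$\mathrm E\Big[\phi(X)\ \Big|\ \sum_jX_j^{(k)}\ge kl\Big]$$

is increasing in $l$. The conditioning event contains $\{S\ge l\}$ and is contained in $\{S\ge l-d/k\}$. Letting $k\to\infty$ completes the proof. ∎

### A.2 Assignments within a cluster

**Lemma A.2.** *Let $Z_C$ be exchangeable on a set $C$ of size $n$, and let $K\subseteq C$ and $i\in C$.*

*(a) Under (D2), the law of $Z_C$ given $T_K=k$ is stochastically increasing in $k$.*

*(b) If $T_C$ is IFR, then so is $T_K$.*

*(c) Given $Z_i=1$, the assignment of $C\setminus\{i\}$ is exchangeable. It satisfies (D2) if $Z_C$ does, and its total is IFR if $T_C$ is.*

*Proof.* (a) The claim is immediate if the cluster always shares one assignment, so assume $\pi>0$. Given $T_K=k$, the treated subset of $K$ is uniform among subsets of size $k$. Independently, $T_{C\setminus K}$ has probabilities proportional to $\binom{n-|K|}u\pi(k+u)$, and the treated subset of $C\setminus K$ is uniform given its size.

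By (D2), $\pi(k+1+u)/\pi(k+u)$ is increasing in $u$. Hence $T_{C\setminus K}$ is stochastically increasing in $k$. Uniform subsets of different sizes can be nested by taking initial segments of a random ordering, which gives the claim.

(b) It suffices to delete one vertex. If $G$ and $G'$ are the survival functions of the total before and after deletion, then

$$G'(k)=(1-k/n)\,G(k)+(k/n)\,G(k+1),\qquad0\le k\le n.$$

The IFR inequality for $G'$ at $l$ is trivial unless $l\ge1$ and $G'(l+1)>0$. In that case put $r=G(l+1)/G(l)>0$. Log-concavity gives $G(k)\le G(l)r^{k-l}$ for all $k$, with equality at $l$ and $l+1$. Therefore

$$G'(k)\le G(l)\,r^{k-l}\big(1-k(1-r)/n\big),$$

with equality at $k=l$. The right side is log-concave in $k$. Multiplying the bounds at $l-1$ and $l+1$ gives $G'(l-1)G'(l+1)\le G'(l)^2$.

(c) The new weights are proportional to $\pi(k+1)$, so exchangeability and (D2) are inherited. Given $Z_i=1$, the total $T_C$ has probabilities proportional to $l\,p(l)$. On its support, the reciprocal of its failure rate is

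$$\frac{\sum_{k\ge l}k\,p(k)}{l\,p(l)}=\frac1{h(l)}\Big(1+\frac1l\sum_{j\ge1}\frac{G(l+j)}{G(l)}\Big).$$

Both factors are decreasing in $l$. Hence $T_C$ is conditionally IFR, and so is $T_C-1$. ∎

*Proof of Corollary 2.3.* Let $T_n$ be binomial$(n,\theta)$ given $\theta$. By Theorem 2.2 and symmetry between the arms, it suffices to show that $\theta$ is IFR if and only if every $T_n$ is.

Suppose $\theta$ is IFR. Then $\lfloor k\theta\rfloor$ is IFR on the integers. Treat a uniformly random subset of this size among $k$ vertices. By Lemma A.2(b), the number treated among the first $n$ is IFR. As $k\to\infty$ it converges in distribution to $T_n$, and the IFR inequalities pass to the limit.

Conversely, suppose every $T_n$ is IFR, with survival function $G_n$. Then $G_n(l-k)G_n(l+k)\le G_n(l)^2$ for all $k\ge0$. Take $l=\lfloor nx\rfloor$ and $k=\lfloor n\delta\rfloor$. Since $T_n/n\to\theta$ in distribution,

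$$\Pr(\theta\ge x-\delta)\Pr(\theta\ge x+\delta)\le\Pr(\theta\ge x)^2$$

whenever the three points are not atoms. Left continuity extends this to all $x$ and $\delta>0$. A monotone function that is midpoint log-concave is log-concave. ∎

### A.3 The most strongly correlated design

*Proof of Theorem 2.4.*

*Construction.* For $r\in(0,1)$, set $s=\max_{1\le l\le n}(1-r^l)^{1/(n+1-l)}$. Then

$$r^l+s^{\,n+1-l}\ge1\qquad(1\le l\le n),\tag{9}$$

with equality at some $l=m$. Define $G(l)=\Pr(T^*\ge l)$ by (4). The two formulas agree at $m$.

The left side of (9) is strictly convex in $l$, so equality holds at one integer or at two adjacent ones. In the latter case both choices give the same $G$. Thus $G$ is well defined. It is continuous in $r$ on each of the finitely many closed sets where a given $m$ is admissible, and hence on all of $(0,1)$.

The mean $\sum_{l=1}^nG(l)$ lies between $n(1-s)$ and $nr$, and $s\to0$ as $r\to1$. Some $r$ therefore gives mean $nq$.

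*Bi-log-concavity.* The IFR inequality is trivial for $l\le0$ and for $l\ge n$, and is an equality for $0<l<m$. It holds for $m<l<n$ because $1-s^{\,n+1-l}$ is concave and nonnegative. At $l=m$ it follows from $G(m+1)\le r^{m+1}$, which is (9) when $m<n$ and is trivial when $m=n$. Symmetrically, $1-G(m-1)\le s^{\,n+2-m}$, and $-T^*$ is IFR.

*Condition (D2).* We have $p(l)=(1-r)r^l$ for $l<m$ and $p(l)=(1-s)s^{\,n-l}$ for $l\ge m$. The two inequalities just used give

$$p(m)\ge r\,p(m-1),\qquad p(m-1)\ge s\,p(m).$$

So $p(l)/p(l-1)$ equals $r$ for $l<m$, lies in $[r,1/s]$ for $l=m$, and equals $1/s$ for $l>m$. Hence $p$ is log-convex. So is $1/\binom nl$, and therefore so is $\pi(l)=p(l)/\binom nl$. Theorem 2.2 then gives property 1.

*Optimality.* We use the single-crossing argument of Karlin and Novikoff (1963). Let $T$ be as in property 2, with survival function $\tilde G$. Since $\tilde G(0)=1$ and $\tilde G(n+1)=0$, bi-log-concavity implies that, on $1\le l\le n$,

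$$\tilde G(l)^{1/l}\text{ is decreasing},\qquad\big(1-\tilde G(l)\big)^{1/(n+1-l)}\text{ is increasing}.$$

Suppose $\tilde G(l)<G(l)$ for some $l$. If $l\le m$, the first fact carries this inequality to every index from $l$ to $m$. The second carries it from any index at least $m$ to every later index up to $n$.

Hence, for some $l_0$, the difference $\tilde G(l)-G(l)$ is nonnegative for $l<l_0$ and nonpositive for $l\ge l_0$. These differences sum to zero, because the means agree. The increments $\psi(l)-\psi(l-1)$ are increasing, so

$$\mathrm E\psi(T)-\mathrm E\psi(T^*)=\sum_{l=1}^n\big(\psi(l)-\psi(l-1)\big)\big(\tilde G(l)-G(l)\big)\le0.$$

*The case $q=1/2$.* Take $m=\lceil n/2\rceil$, and let $r=s$ solve $r^m+r^{\,n+1-m}=1$. Then (9) holds and $T^*$ is symmetric about $n/2$. For $n=2$, we get $\Pr(T^*=2)=r^2=(3-\sqrt5)/2$, so $\rho_2=4r^2-1=5-2\sqrt5$.

As $n\to\infty$, we have $r^n\to1/4$. So $T^*/n$ converges in distribution to the variable $\theta^*$ that is symmetric about $1/2$ and has $\Pr(\theta^*\ge x)=4^{-x}$ on $[0,1/2]$. This is the law in the statement. Its failure rate is constant on $[0,1/2]$, continuous at $1/2$, and increasing thereafter. By symmetry it is bi-log-concave, and Corollary 2.3 applies.

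The correlation in the corresponding saturation design is $4\operatorname{Var}\theta^*$, which by (3) is also $\lim_n\rho_n(1/2)$. Finally, $\Pr(|2\theta^*-1|>u)=2-2^u$ on $[0,1]$, so

$$4\operatorname{Var}\theta^*=\int_0^12u\,(2-2^u)\,du=2\Big(\frac1{\ln2}-1\Big)^2.\qquad∎$$

### A.4 The least variable multiplier

*Proof of Proposition 2.8.* Let $H$ be the distribution function of $\xi$. Put $F(x)=q+(1-q)H(x)$ for $x\ge0$ and $F(x)=0$ for $x<0$.

Let $J_i$ consist of a cluster of size $n$ and a vertex $a$ from a second cluster, with $i$ in a third. Take $y_i(z)=z_a$ and $t=nx$. Given $\tilde{\mathcal E}_i(1)$, the odds of $Z_a=0$ are

$$\frac{1-q}q\cdot\frac{\mathrm E F(x-\xi/n)}{F(x)}.$$

By hypothesis these are increasing in $x$. Hence $n\,\mathrm E[F(x)-F(x-\xi/n)]/F(x)$ is decreasing in $x$.

At any $x>0$ where $H$ is differentiable, $(F(x)-F(x-u))/u$ is bounded over $u>0$. Since $\mathrm E\xi=1$, dominated convergence shows that the preceding quantity tends to $F'(x)/F(x)$ as $n\to\infty$. So $H'(x)/(q+(1-q)H(x))$ is decreasing on the set of such $x$. Letting $q\to1$ shows that $\xi$ has a decreasing density.

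By Khinchin's theorem (Feller, 1971, Section V.9), a decreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals starting at zero. Thus $\xi$ has the law of $\xi_0\zeta$, where $\xi_0$ is uniform on $[0,2]$ and $\zeta>0$ is independent of it, with $\mathrm E\zeta=1$. Jensen's inequality, applied given $\xi_0$, yields $\mathrm E\psi(\xi)\ge\mathrm E\psi(\xi_0)$. ∎
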